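# Large Deviations of Minimum-Entropy Estimators in Regression and Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the error density of a regression model is symmetric but unknown, the parameters can be estimated by minimizing an estimate of the entropy of the symmetrized residuals. For location, Wolsztynski, Thierry and Pronzato [16] proved that this estimator is consistent and that its criterion has the Fisher information as limiting curvature. We determine how far consistency can be strengthened on the exponential scale, for positive error densities with a regular score. For a continuous design, every estimator that consistently minimizes the entropy has local Bahadur efficiency at most 1/2. For location the efficiency is at most 1/(1+log 2) < 0.591, and this covers the estimator of [16]. If the errors also have an exponential moment, the untruncated kernel plug-in estimator has efficiency at least 1/2 whenever $h_n\to0$ and $nh_n\to\infty$. For continuous designs it then satisfies a full large deviation principle, with a rate function independent of the kernel and bandwidth, and its efficiency is exactly 1/2.

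**Keywords:** adaptive estimation, Bahadur efficiency, entropy, large deviations, semi-parametric models

## 1 Error probabilities in minimum-entropy estimation: problem statement

Consider the regression model
$$Y_i=\eta(\bar\theta,X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The pairs $(X_i,\varepsilon_i)$ are independent with law $P(dx,du)=\mu(dx)f(u)\,du$, where $f$ is an unknown even density. The location model is the case $\eta(\theta,x)=\theta\in\mathbb R$.

We write $Q\varphi=\int\varphi\,dQ$, $H(g)=-\int g\log g$ for entropy, and KL for Kullback–Leibler divergence. Probability under (1) is denoted Pr, and $C$ is a constant that may change from line to line.

The following assumptions are in force throughout. The design space $\mathcal X\subset\mathbb R^d$ and the parameter space $\Theta\subset\mathbb R^p$ are compact, and $\bar\theta$ is interior to $\Theta$. The function $\eta$ is $C^1$ near $\Theta\times\mathcal X$, and $\eta(\theta,\cdot)=\eta(\bar\theta,\cdot)$ $\mu$-a.e. only for $\theta=\bar\theta$. The information matrix
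$$\mathbf M=\int\frac{(f')^2}{f}\;\int\nabla\eta(\bar\theta,x)\nabla\eta(\bar\theta,x)^\top\mu(dx)$$
is nonsingular.

Fix a vector $c\ne0$ and put $\sigma_c^2=c^\top\mathbf M^{-1}c$. For an estimator $T_n$ with values in $\Theta$, the upper *local Bahadur efficiency* is
$$\overline{\rm eff}_c(T)=\limsup_{t\downarrow0}\ \limsup_{n\to\infty}\ -\frac{2\sigma_c^2}{nt^2}\log\Pr\{|c^\top(T_n-\bar\theta)|>t\}. \tag{2}$$
The lower efficiency $\underline{\rm eff}_c(T)$ is defined with lower limits. An estimator that is consistent at every $\theta$ has efficiency at most 1. Under regularity conditions, maximum likelihood with known $f$ attains 1 [2]; see [8, 10] for refinements. Efficiency 1/2 means that twice as many observations are needed to reach the same very small error probability at a small tolerance $t$.

Minimum-entropy estimation is put forward in [16, 17] as a direct alternative to the two-step adaptive estimators of Stone [13] and Bickel [3]. For location, [16] shows that the criterion and its second derivative converge uniformly, and that the limiting curvature at $\bar\theta$ is $\mathbf M$. One might therefore expect efficiency 1 in (2). We show that this fails even for normal errors, and that no consistent entropy estimate repairs it.

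Related kernel likelihood estimators have been studied on the scale $n^{-1/2}$ [18], but we know of no earlier error exponent for them. The closest large deviation result is due to Shen [11], who gives sufficient conditions for sieve maximum likelihood to have local efficiency 1, with semi-parametric examples. Ermakov [7] gives semi-parametric bounds for moderate deviations.

For symmetric location, Gupta, Lee and Price [9] construct a two-step estimator, tuned to the confidence level, that attains the Gaussian tail constant of a smoothed Fisher information. The loss found below for location is thus not simply the price of not knowing $f$. Further finite-sample results, up to logarithmic or constant factors, are in [4, 14].

Section 2 defines the rate function and the estimators. Section 3 states the results and Section 4 lists what remains open. The proofs are in the Appendix.

## 2 The entropy of the residuals away from the model

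### 2.1 Entropy under a perturbed law

A large error occurs when the sample resembles one drawn from a law $Q\neq P$. Let $\mathcal Q$ be the set of laws on $\mathcal X\times\mathbb R$ with ${\rm KL}(Q\|P)<\infty$, and put
$$d_\theta(x)=\eta(\theta,x)-\eta(\bar\theta,x),\qquad e_\theta(x,u)=u-d_\theta(x).$$
Let $g_{Q,\theta}$ be the density under $Q$ of $e_\theta$ multiplied by an independent random sign. Set $H_Q(\theta)=H(g_{Q,\theta})$, so that $H_P$ is the population criterion of [16]. Under conditions F0–F2 below, $H_Q$ is finite and lower semicontinuous. Define
$$\Gamma(Q,\theta)={\rm KL}(Q\|P)+H_Q(\theta)-\min_{s\in\Theta}H_Q(s),\qquad J(\theta)=\inf_{Q\in\mathcal Q}\Gamma(Q,\theta). \tag{3}$$
For a parametric $M$-estimator, one usually minimizes KL under the constraint that $\theta$ optimizes the criterion. In (3) the constraint is replaced by a penalty with coefficient one.

### 2.2 Empirical criteria

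Let $e_i(\theta)=Y_i-\eta(\theta,X_i)$ and
$$\hat f_n^\theta(z)=\frac1{2nh_n}\sum_{i=1}^n\left[K\Big(\frac{z-e_i(\theta)}{h_n}\Big)+K\Big(\frac{z+e_i(\theta)}{h_n}\Big)\right].$$
The *plug-in estimator* $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$$\hat H_n(\theta)=H(\hat f_n^\theta). \tag{4}$$
This is criterion (8) of [16] without truncation. The *leave-one-out estimator* $\tilde\theta_n$ is any measurable minimizer of criterion (13) of [16],
$$\tilde H_n(\theta)=-\frac1n\sum_{i=1}^nU_n(e_i(\theta))\log\hat f_{n,i}^\theta(e_i(\theta)). \tag{5}$$
Here $\hat f_{n,i}^\theta$ omits observation $i$. The continuous weight $U_n$ takes values in $[0,1]$, equals 1 on $[-A_n,A_n]$ and vanishes outside $[-2A_n,2A_n]$.

Our lower bound does not depend on how the entropy is estimated. Call $Q$ *regular* if $dQ/dP$ is Lipschitz and lies between two positive constants.

**Definition.** An estimator $T_n$ is *entropy-consistent* if, whenever the pairs $(X_i,\varepsilon_i)$ in (1) are i.i.d. with a regular law $Q$, the distance from $T_n$ to the set of minimizers of $H_Q$ tends to zero in probability.

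This holds for the minimizer of any criterion that converges uniformly to $H_Q$, in probability, under each regular $Q$.

## 3 Error exponents

### 3.1 Further assumptions

**Conditions F**

- **F0** $f$ is even, positive and continuously differentiable.
- **F1** For some $k\ge0$, the function $\Lambda(u)=(1+|u|)^k$ satisfies $|f'/f|\le C\Lambda$ and $\int e^{\lambda\Lambda}f<\infty$ for all $\lambda>0$.
- **F2** $\int f^\beta<\infty$ for some $\beta\in(0,1)$.
- **F3** $\int e^{\lambda|u|}f(u)\,du<\infty$ for some $\lambda>0$.

Normal densities, symmetric finite normal mixtures and the logistic density satisfy all four conditions. Student densities, including the Cauchy, satisfy F0–F2.

**Conditions K**

- **K0** $K$ is an even bounded probability density with a finite first moment.
- **K1** $h_n\to0$ and $nh_n\to\infty$.
- **K2** $\int|y|^{k+1}K(y)\,dy<\infty$, with $k$ as in F1.
- **K3** $K$ is Lipschitz, $A_n\to\infty$, and $B_n\big(h_n+\sqrt{\log n/(nh_n)}\big)\to0$, where $B_n=\sup_{|u|<3A_n}1/f(u)$.

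Theorem 1 of [16] uses $B_n\le n^\alpha$ and $h_n=n^{-\alpha}\delta_n^2$, where $0<\alpha<1/3$ and $\delta_n\to0$ more slowly than any power of $n$. That choice satisfies K1 and K3.

We call the design *continuous in the direction* $c$ under the following condition.

- **D(c)** If $c^\top\theta\ne c^\top s$, the law of $\eta(\theta,X)-\eta(s,X)$ has no atom.

In a linear model whose covariates have a Lebesgue density, D(c) holds for every linear combination of the slopes, with or without an intercept. It fails in the location model.

### 3.2 Three steps towards the exponent

The following outline explains where the factor 1/2 comes from.

**A)** Condition a law $Q$ on the event that $e_\theta$ lies in a fine, symmetric, aperiodic set occupying a fraction $a$ of the line. This costs $\log(1/a)$ in divergence and lowers $H_Q(\theta)$ by the same amount. At other parameter values a continuous design averages the pattern out. Hence $\theta$ can be made the minimizer at total cost $\Gamma(Q,\theta)$.

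**B)** No cheaper mechanism exists for (4), because $e^{-n\hat H_n(\theta)}$ behaves like a likelihood of total mass $e^{o(n)}$.

**C)** To produce a small error $\delta$, shift the parameter by $\tau\delta$ and let step A supply the rest. The cost is about $\frac12[\tau^2+(1-\tau)^2]\delta^\top\mathbf M\delta$. At $\tau=1/2$ this is half the cost of a pure shift.

### 3.3 Main results

The first result describes the rate function. All three theorems are proved in Appendix C.

**Theorem 1** *Under F0–F2, $J$ is lower semicontinuous, vanishes only at $\bar\theta$, and satisfies*
$$J(\bar\theta+\delta)=\tfrac14\,\delta^\top\mathbf M\delta+o(|\delta|^2),\qquad\delta\to0 .$$

It follows that, with either a strict or a weak inequality in the constraint,
$$\inf\{J(\theta):|c^\top(\theta-\bar\theta)|>t\}=(1+o(1))\frac{t^2}{4\sigma_c^2},\qquad t\downarrow0. \tag{6}$$

For the lower bound on error probabilities, let $[\theta]$ be the set of $s\in\Theta$ such that $\eta(s,X)-\eta(\theta,X)$ has an atom. This set contains $\theta$.

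**Theorem 2** *Assume F0–F2, and let $T_n$ be entropy-consistent.*

*(i) For every $\theta\in\Theta$ and every relatively open $G\subset\Theta$ containing $[\theta]$,*
$$\liminf_n n^{-1}\log\Pr\{T_n\in G\}\ge-J(\theta).$$
*In particular, D(c) implies $\overline{\rm eff}_c(T)\le1/2$.*

*(ii) In the location model, $\overline{\rm eff}_1(T)\le1/(1+\log2)$.*

*Moreover, under K0, K1 and K3 the leave-one-out estimator $\tilde\theta_n$ is entropy-consistent, so these bounds apply to it.*

The plug-in estimator attains the bound in (i).

**Theorem 3** *Assume F0–F3 and K0–K2. Then $\hat\theta_n$ is entropy-consistent, and for every closed $F\subset\Theta$,*
$$\limsup_n n^{-1}\log\Pr\{\hat\theta_n\in F\}\le-\inf_FJ. \tag{7}$$
*Hence $\underline{\rm eff}_c(\hat\theta)\ge1/2$ for every $c\neq0$. Under D(c), $c^\top\hat\theta_n$ satisfies the large deviation principle with speed $n$ and rate function $y\mapsto\inf\{J(\theta):c^\top\theta=y\}$, and*
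$$\underline{\rm eff}_c(\hat\theta)=\overline{\rm eff}_c(\hat\theta)=\tfrac12 .$$
*If D(c) holds for all $c\ne0$, then $\hat\theta_n$ itself satisfies the large deviation principle with rate function $J$.*

## 4 Conclusion and open questions

Under the conditions of Theorem 3, consistency of the plug-in estimator extends to nonlinear regression and holds at an exponential rate. For a continuous design, the local exponent is exactly half of what the curvature of the criterion suggests. Spacing or nearest-neighbor estimates, mentioned as alternatives in [16], cannot raise it if their minimizers are entropy-consistent.

Three questions are not settled here.

- For location, we only place the efficiency of $\hat\theta_n$ between $1/2$ and $1/(1+\log2)$.
- For criterion (5), we prove the upper bounds on efficiency but not their attainment.
- In (2), $n$ tends to infinity before $t$ tends to zero. The results are therefore compatible with adaptivity on the scale $n^{-1/2}$, and they do not locate the transition between the two scales.

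## Appendix

### Appendix A: basic identities and inequalities

**Standard facts** (see [5, Section 6.2]). For a $Q$-integrable or nonnegative $\varphi$,
$$Q\varphi\le{\rm KL}(Q\|R)+\log Re^\varphi. \tag{8}$$
The Donsker–Varadhan formula states that ${\rm KL}(Q\|R)$ is the supremum of $Q\varphi-\log Re^\varphi$ over bounded Lipschitz $\varphi$. The sets $\mathcal Q_\gamma=\{Q:{\rm KL}(Q\|P)\le\gamma\}$ are weakly compact. Let $L_n$ be the empirical law of the $(X_i,\varepsilon_i)$. By Sanov's theorem, $\Pr\{L_n\notin U\}\le e^{-n\gamma+o(n)}$ for every weakly open $U\supset\mathcal Q_\gamma$.

**Bounds on $f$.** By F1, the derivatives of $f$ and $\Lambda f$ are integrable, so $f$ and $f'$ are bounded. Also
$$|\log f(u+a)-\log f(u)|\le C|a|\Lambda(a)\Lambda(u). \tag{9}$$
For a sufficiently large fixed $L$, put $\bar f(z)=\sup_{|a|\le L}f(z+a)$. This function is bounded, and $\bar f\le fe^{C\Lambda}$. By F1, F2 and Cauchy–Schwarz, $\bar f^{(1+\beta)/2}$ is integrable.

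**Continuity of entropy.** We use two facts.

- **(E1)** If two sequences of densities are dominated by $C\bar f$ and their difference tends to 0 in $L^2$, the difference of their entropies tends to 0. This is dominated convergence, since $|y\log y|\le Cy^{(1+\beta)/2}$ on bounded sets.
- **(E2)** Entropy is $L^1$-continuous on any set of uniformly bounded densities with uniformly bounded first absolute moments. The tails are controlled by $|y\log y|\le Cy^{3/4}$ and $\int_{|z|>R}g^{3/4}\le(\int|z|g)^{3/4}R^{-1/2}$.

**The criterion as a divergence.** For an even density $g$, let $R_{\theta,g}(dx,du)=g(e_\theta(x,u))\mu(dx)\,du$. Put
$$P_\theta=R_{\theta,f},\qquad \ell_\theta=\log\frac{dP_\theta}{dP},\qquad D_Q(\theta)={\rm KL}(Q\|R_{\theta,g_{Q,\theta}}).$$
By (9), $|\ell_\theta|\le C_0\Lambda(u)$ for a constant $C_0$. By (8), F1 and F2, both $\Lambda(u)$ and $\log f(u)$ are integrable under each $Q\in\mathcal Q$. Splitting the logarithm of $dQ/dP_\theta$ gives
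$${\rm KL}(Q\|P)-Q\ell_\theta={\rm KL}(Q\|P_\theta)=D_Q(\theta)+{\rm KL}(g_{Q,\theta}\|f). \tag{10}$$
Consequently
$$D_Q(\theta)=H_Q(\theta)+{\rm KL}(Q\|P)+Q\log f(u), \tag{11}$$
$$0\le D_Q(\theta)\le{\rm KL}(Q\|P_\theta)\le2\,{\rm KL}(Q\|P)+C. \tag{12}$$
By (11), $H_Q$ may be replaced by $D_Q$ in (3).

**A local expansion.** Let $e^{r_t}P$ and $e^{r'_t}P$ be probability laws with $|r_t|+|r_t'|\le Ct\Lambda$. Suppose that $r_t/t\to r$ and $r_t'/t\to r'$ pointwise as $t\to0$. With $\omega_t=r'_t-r_t$, dominated convergence gives
$${\rm KL}(e^{r_t}P\|e^{r'_t}P)=P[e^{r_t}(e^{\omega_t}-1-\omega_t)]=\tfrac12t^2P(r-r')^2+o(t^2). \tag{13}$$

### Appendix B: five lemmas

Let $\Phi$ be the set of bounded Lipschitz functions $\phi$ on $\mathcal X\times\mathbb R$ such that
$$\tfrac12\int\big[e^{\phi(x,z)}+e^{\phi(x,-z)}\big]\mu(dx)=1\quad\text{for all }z. \tag{14}$$
Let $\mathcal V$ be the set of even bounded Lipschitz functions $v$ with $\int e^vf=1$. For a triple $\pi=(s,v,\phi)\in\Theta\times\mathcal V\times\Phi$, define
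$$\Gamma_\pi(Q,\theta)=Q[\ell_s+v(e_s)+\phi(x,e_\theta)].$$

**Lemma 1** *For $Q\in\mathcal Q$, we have $D_Q(\theta)=\sup_{\phi\in\Phi}Q\phi(x,e_\theta)$ and $\Gamma(Q,\theta)=\sup_\pi\Gamma_\pi(Q,\theta)$. In particular, $H_Q$ is lower semicontinuous. The inequality $D_Q(\theta)\ge Q\phi(x,e_\theta)$ also holds for unbounded $\phi$ satisfying (14), provided $\phi(x,e_\theta)$ is $Q$-integrable.*

*Proof.* Let $R=R_{\theta,g_{Q,\theta}}$. Condition (14) gives $Re^{\phi(x,e_\theta)}=1$, so the inequality follows from (8).

Conversely, take a bounded Lipschitz $\phi_0$, and let $m(z)$ be the left side of (14) for $\phi_0$. Then $\phi=\phi_0-\log m$ belongs to $\Phi$. Since $m$ is even, Jensen's inequality gives
$$Q\phi(x,e_\theta)\ge Q\phi_0(x,e_\theta)-\log\int m\,g_{Q,\theta}=Q\phi_0(x,e_\theta)-\log Re^{\phi_0(x,e_\theta)}.$$
The Donsker–Varadhan formula now yields the first identity.

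For the even densities $g_{Q,s}$ and $f$, even test functions suffice in that formula. Hence (10) gives
$${\rm KL}(Q\|P)-D_Q(s)=\sup_{v\in\mathcal V}Q[\ell_s+v(e_s)].$$
Add $D_Q(\theta)$ and take the supremum over $s$. ■

The next proof uses the mixture device of Alicki and Fannes [1], in the form given by Winter [15].

**Lemma 2** *For each $Q\in\mathcal Q$ there are regular laws $Q_j$ with ${\rm KL}(Q_j\|P)\to{\rm KL}(Q\|P)$ and $\sup_\theta|D_{Q_j}(\theta)-D_Q(\theta)|\to0$.*

*Proof.* Truncate $\rho=dQ/dP$ to $[1/j,j]$. Approximate the result closely in $L^1(P)$ by a Lipschitz function with values in that interval, and normalize. This gives regular densities $\rho_j$ whose divergences converge and for which
$$\epsilon_j=P\big[|\rho-\rho_j|\log(2+|\rho-\rho_j|)\big]\to0 .$$
If $Q_j\ne Q$, write $Q-Q_j=a(R^+-R^-)$ with mutually singular probability laws $R^\pm$. Then $a\to0$ and $a\,{\rm KL}(R^\pm\|P)\le\epsilon_j+a\log(1/a)$. By (12), $aD_{R^\pm}\to0$ uniformly on $\Theta$.

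On a mixture with weights $1-b$ and $b$, entropy and ${\rm KL}(\cdot\|P)$ each differ from the corresponding weighted average by at most $\kappa(b)=-b\log b-(1-b)\log(1-b)$. Apply this and (11) to both sides of $(Q+aR^-)/(1+a)=(Q_j+aR^+)/(1+a)$. We obtain, uniformly on $\Theta$,
$$|D_Q-D_{Q_j}|\le a(D_{R^+}+D_{R^-})+4(1+a)\kappa\big(a/(1+a)\big)\to0. \qquad■$$

**Lemma 3** *Let $T_n$ be entropy-consistent, $G\subset\Theta$ relatively open, and $Q\in\mathcal Q$. If $\inf_{\Theta\setminus G}H_Q>\min_\Theta H_Q$, then*
$$\liminf_n n^{-1}\log\Pr\{T_n\in G\}\ge-{\rm KL}(Q\|P).$$

*Proof.* By Lemma 2 we may assume that $Q$ is regular, so that $Q^{\otimes n}\{T_n\in G\}\to1$. We then use Bahadur's change of measure [2]. With $Q^{\otimes n}$-probability tending to one, the likelihood ratio of $Q^{\otimes n}$ to $P^{\otimes n}$ is at most $e^{n({\rm KL}(Q\|P)+\epsilon)}$. Therefore $\Pr\{T_n\in G\}\ge(1-o(1))e^{-n({\rm KL}(Q\|P)+\epsilon)}$ for every $\epsilon>0$. ■

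The pattern of step A is defined as follows. For $a\in(0,1)$, let $w_N(z)=1$ if the fractional part of $Nz^2$ is less than $a$, and $w_N(z)=0$ otherwise. Densities with many small pieces removed also appear, for a different purpose, in [4].

**Lemma 4** *Suppose that $\varphi_N\to\varphi$ in $L^1(\mathbb R)$, $y_N\to y$, and $y_N'\to y'\ne y$. Then*
$$\int\varphi_N(z)w_N(z+y_N)\,dz\to a\int\varphi,\qquad \int\varphi_N(z)w_N(z+y_N)w_N(z+y'_N)\,dz\to a^2\int\varphi .$$

*Proof.* By approximation, it suffices to treat the case where $\varphi_N=\varphi$ is the indicator of a bounded interval $I$. By Weyl's criterion on the two-dimensional torus, we need only show that for integers $(j,l)\ne(0,0)$,
$$\int_I\exp\big(2\pi iN[j(z+y_N)^2+l(z+y'_N)^2]\big)\,dz\to0 .$$
If $j+l\ne0$, this is a Fresnel integral and is $O(N^{-1/2})$. If $j+l=0$, the phase is linear with slope $4\pi Nj(y_N-y_N')$, and the integral is $O(N^{-1})$. ■

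The last lemma carries out step B. It combines the smoothed likelihood of [6] with a bound on an integrated maximum likelihood, as in universal coding [12].

**Lemma 5** *Assume F0–F3 and K0–K2. For every triple $\pi=(s,v,\phi)$ and every $\gamma>0$,*
$$\Pr\{\Gamma_\pi(L_n,\hat\theta_n)\ge\gamma\}\le e^{-n\gamma+o(n)} .$$

*Proof.* Put $b=(h_n/n)^{1/2}$, so that $b/h_n\to0$ and $nb\to\infty$. For $z\in\mathbb R^n$ and $j\ge0$, let $n_j$ count the indices with $jb\le|z_i|<(j+1)b$. Let $g_z$ be the even histogram equal to $n_j/(2nb)$ on $\{y:jb\le|y|<(j+1)b\}$. Set
$$W_n(z)=\prod_i g_z(z_i)=e^{-nH(g_z)} .$$

*a) Comparison with the histogram.* Suppose that $\max_i|e_i(\theta)-z_i|\le b$. Draw an index $i$ and a sign $S$ uniformly. Let $Z=Se_i(\theta)$, and let $Z'$ be uniform on the histogram cell containing $Sz_i$ (on the side $S$ if $z_i=0$). Then $Z'$ has density $g_z$ and $|Z-Z'|\le2b$.

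Let $V$ be independent of $(Z,Z')$, with density $K(\cdot/h_n)/h_n$. Writing $H$ also for the entropy of a random vector, we have
$$H(Z')+H(V)\le H(Z',Z+V)\le H(Z+V)+H(V+Z-Z').$$
The first inequality holds because conditioning reduces entropy. The second is subadditivity after a linear change of variables that preserves volume. Now $H(Z+V)=\hat H_n(\theta)$. Rescaling by $h_n$ and applying (E2) shows that $H(V+Z-Z')-H(V)=o(1)$, uniformly in the data. Hence
$$W_n(z)\ge e^{-n\hat H_n(\theta)-o(n)}. \tag{15}$$

*b) Total mass.* On the set of $z$ with given counts $(n_j)$, $W_n$ coincides with a fixed product density, so its integral there is at most 1. If $\sum|z_i|\le An$, then $\sum_j(1+jb)n_j\le(1+A)n$. For every $\tau>0$, the number of such count sequences is at most
$$e^{\tau(1+A)n}\prod_{j\ge0}\big(1-e^{-\tau(1+jb)}\big)^{-1}\le e^{\tau(1+A)n+C_\tau/b}.$$
Since $1/b=o(n)$ and $\tau$ is arbitrary, for each fixed $A$,
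$$\int_{\sum|z_i|\le An}W_n(z)\,dz\le e^{o(n)}. \tag{16}$$

*c) Change of measure.* By F1, F3 and Chernoff's inequality, we can choose $A$ so that $E=\{L_n(\Lambda(u)+|u|)\le A\}$ has probability at least $1-e^{-n\gamma}$. Since $fe^v$ is an even density, Gibbs' inequality, (9) and K2 give, on $E$,
$$-\hat H_n(s)\ge\int\hat f_n^s\log(fe^v)\ge L_n[\log f(u)+\ell_s+v(e_s)]-Ch_n. \tag{17}$$

Partition $\Theta$ into $O(b^{-p})=e^{o(n)}$ measurable pieces, each containing a point $\theta'$ such that $\sup_x|d_\theta-d_{\theta'}|\le b$ throughout the piece. Fix one piece and put $z_i=e_i(\theta')$.

Suppose that $E$ occurs, that $\hat\theta_n$ lies in this piece, and that $\Gamma_\pi(L_n,\hat\theta_n)\ge\gamma$. Combine (15), the inequality $\hat H_n(\hat\theta_n)\le\hat H_n(s)$, (17) and the Lipschitz property of $\phi$. This gives
$$\prod_if(\varepsilon_i)\le e^{-n\gamma+o(n)}\,W_n(z)\prod_ie^{\phi(X_i,z_i)},$$
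with a deterministic $o(n)$. We also have $\sum|z_i|\le A'n$ for a constant $A'$. The probability of the event considered is therefore at most
$$e^{-n\gamma+o(n)}\int_{\sum|z_i|\le A'n}W_n(z)\prod_i\Big[\int e^{\phi(x,z_i)}\mu(dx)\Big]dz .$$
Both $W_n$ and the domain are invariant under sign changes of the coordinates. Averaging over these changes replaces the product by 1, by (14). Apply (16) and sum over the pieces. ■

### Appendix C: proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.**

*a) Semicontinuity and zeros.* Fix $\gamma,\epsilon>0$. Let $\ell_s^A$ be $\ell_s$ truncated to $[-A,A]$, so that $|\ell_s-\ell_s^A|\le\Lambda_A:=(C_0\Lambda-A)_+$. By F1, we can choose $A$ with $\log P\exp((\gamma+1)\Lambda_A/\epsilon)\le1$. Then (8) and Chernoff's inequality give
$$\sup_{Q\in\mathcal Q_\gamma}Q\Lambda_A\le\epsilon,\qquad\Pr\{L_n\Lambda_A>\epsilon\}\le e^{-n\gamma}. \tag{18}$$

Define $\Gamma_\pi^A$ as $\Gamma_\pi$ with $\ell_s^A$ in place of $\ell_s$. It is jointly continuous in $(Q,\theta)$, for the weak topology on all probability laws. By (18), each $\Gamma_\pi$ is a uniform limit of continuous functions on $\mathcal Q_\gamma\times\Theta$. By Lemma 1, $\Gamma$ is lower semicontinuous there.

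Since $\Gamma(Q,\theta)\ge{\rm KL}(Q\|P)$, the sublevel sets of $\Gamma$ are compact. Thus $J$ is lower semicontinuous and the infimum in (3) is attained.

We have $D_P(\bar\theta)=0$, so $J(\bar\theta)=0$. Conversely, $J(\theta)=0$ forces $Q=P$ and $D_P(\theta)=0$. Then $f=g_{P,\theta}(\cdot-d_\theta(x))$ for $\mu$-almost every $x$. A probability density has at most one center of symmetry, so $d_\theta=0$ $\mu$-a.e. and $\theta=\bar\theta$.

*b) Upper bound on $J$.* It suffices to consider sequences $\theta=\bar\theta+t\zeta_t$ with $t\downarrow0$ and unit vectors $\zeta_t\to\zeta$. Put
$$s=\tfrac12(\theta+\bar\theta),\qquad \xi(x,u)=-\zeta^\top\nabla\eta(\bar\theta,x)\frac{f'(u)}{f(u)},\qquad m=P\xi^2=\zeta^\top\mathbf M\zeta .$$
Then $\ell_\theta/t\to\xi$ and $\ell_s/t\to\xi/2$. Taking $Q=P_s$ in (3) and using (12) and (13),
$$J(\theta)\le{\rm KL}(P_s\|P)+{\rm KL}(P_s\|P_\theta)=\tfrac14mt^2+o(t^2).$$

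*c) Lower bound on $J$.* Let $\Delta=d_\theta-d_s$, which is $O(t)$ uniformly in $x$. Define
$$g(z)=\tfrac12\int[f(z+\Delta(x))+f(z-\Delta(x))]\mu(dx),\qquad r=\log\frac{dR_{\theta,g}}{dP}.$$
By (9), $|\log(g/f)|\le Ct\Lambda$. The first-order terms in $g$ cancel, so $g/f=1+o(t)$ locally uniformly. Hence $|r|\le Ct\Lambda$ and $r/t\to\xi$.

The function $\phi(x,z)=\log[f(z+\Delta(x))/g(z)]$ satisfies (14), and $\phi(x,e_\theta)=\ell_s-r$. Put $\chi=2\ell_s-r$. By (10) and Lemma 1, every $Q\in\mathcal Q$ satisfies
$$\Gamma(Q,\theta)\ge[{\rm KL}(Q\|P)-D_Q(s)]+D_Q(\theta)\ge Q\ell_s+Q(\ell_s-r)=Q\chi .$$
By (13),
$$P\chi=-2\,{\rm KL}(P\|P_s)+{\rm KL}(P\|R_{\theta,g})=\big(-\tfrac14+\tfrac12\big)mt^2+o(t^2).$$
Moreover, $|\chi|\le Ct\Lambda$ and $\chi/t\to0$ pointwise. For fixed $\lambda>0$, dominated convergence gives $Pe^{-\lambda\chi}=1-\lambda P\chi+o(t^2)$. Therefore, by (8),
$$(1+\lambda)\Gamma(Q,\theta)\ge{\rm KL}(Q\|P)+\lambda Q\chi\ge-\log Pe^{-\lambda\chi}=\tfrac14\lambda mt^2+o(t^2).$$
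The remainder does not depend on $Q$. Take the infimum over $Q$, divide by $(1+\lambda)t^2$, let $t\to0$, and then let $\lambda\to\infty$. ■

**Proof of Theorem 2.**

*a) The conditioned laws.* Fix $Q\in\mathcal Q$, $\theta\in\Theta$ and $a\in(0,1)$. Let $Q_N$ be $Q$ conditioned on $\{w_N(e_\theta)=1\}$, and let $a_N$ be the $Q$-probability of that event. Since $w_N$ is even, $g_{Q_N,\theta}=w_Ng_{Q,\theta}/a_N$. The first limit in Lemma 4 gives $a_N\to a$ and
$${\rm KL}(Q_N\|P)\to{\rm KL}(Q\|P)+\log\frac1a,\qquad H_{Q_N}(\theta)\to H_Q(\theta)-\log\frac1a. \tag{19}$$

*b) Proof of (i).* Let $F=\Theta\setminus G$, which we may assume nonempty. Let $Q$ be regular, with density $q(x,u)$ relative to $\mu(dx)\,du$. We claim that
$$\sup_{s\in F}|H_{Q_N}(s)-H_Q(s)|\to0. \tag{20}$$

Put $\Delta_s=d_s-d_\theta$ and $q_s(x,z)=q(x,z+d_s(x))$. Let $p_s$ and $p_{N,s}$ be the densities of $e_s$ under $Q$ and $Q_N$. Since $e_\theta=e_s+\Delta_s$,
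$$a_Np_{N,s}(z)-ap_s(z)=\int q_s(x,z)\,[w_N(z+\Delta_s(x))-a]\,\mu(dx).$$
The squared $L^2$ norm of this function is the $\mu\otimes\mu$ integral of
$$\int q_s(x,z)q_s(x',z)\,[w_N(z+\Delta_s(x))-a]\,[w_N(z+\Delta_s(x'))-a]\,dz. \tag{21}$$

Evaluate (21) along any sequence $s_N\to s_*\in F$. Since $s_*\notin[\theta]$, we have $\Delta_{s_*}(x)\ne\Delta_{s_*}(x')$ for almost every pair $(x,x')$. For these pairs, (21) tends to zero by Lemma 4. It is also uniformly bounded, so $\|p_{N,s_N}-p_{s_N}\|_2\to0$.

Both densities are dominated by $C\bar f$. The domination and the convergence survive symmetrization. Thus (E1) and the compactness of $F$ prove (20).

Now choose $\log(1/a)=H_Q(\theta)-\min H_Q+\epsilon$, with $\epsilon>0$. By (19) and (20), $H_{Q_N}(\theta)<\inf_FH_{Q_N}$ for large $N$. Apply Lemma 3 to $Q_N$ and let $N\to\infty$:
$$\liminf_n n^{-1}\log\Pr\{T_n\in G\}\ge-\Gamma(Q,\theta)-\epsilon .$$
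By Lemma 2, regular laws suffice for the infimum in (3). This proves the first assertion.

Under D(c), the set $[\theta]$ lies in $\{s:c^\top s=c^\top\theta\}$. Hence $G=\{s:|c^\top(s-\bar\theta)|>t\}$ contains $[\theta]$ for each $\theta\in G$. The efficiency bound follows from (6).

*c) Proof of (ii).* Take $\bar\theta=0$. For a law $Q$ under which $u$ has density $q$ and is independent of $x\sim\mu$,
$$D_Q(\theta')=\log2-S_Q(\theta'),\qquad S_Q(\theta')=\int_{q>0} q(u)\log\Big(1+\frac{q(2\theta'-u)}{q(u)}\Big)du .$$
Let $Q=P_s$, so that $q=f(\cdot-s)$, and form $Q_N$ as in step a). Since $w_N$ takes only the values 0 and 1,
$$S_{Q_N}(\theta')=\frac1{a_N}\int w_N(u-\theta)\,w_N(u-2\theta'+\theta)\;q(u)\log\Big(1+\frac{q(2\theta'-u)}{q(u)}\Big)du .$$
The non-oscillating factor is continuous in $\theta'$ and bounded by $q(2\theta'-u)\le\bar f(u)$.

At $\theta'=\theta$ the two patterns coincide, and Lemma 4 gives $S_{Q_N}(\theta)\to S_Q(\theta)>0$. On compact sets not containing $\theta$, it gives $S_{Q_N}(\theta')\to aS_Q(\theta')\le a\log2$ uniformly.

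If $a<S_Q(\theta)/\log2$, Lemma 3 therefore applies to $Q_N$ and any given open $G\ni\theta$, for large $N$. Using (19) and letting $a$ increase to this bound, we obtain
$$\liminf_n n^{-1}\log\Pr\{T_n\in G\}\ge-{\rm KL}(P_s\|P)+\log\Big(1-\frac{D_{P_s}(\theta)}{\log2}\Big).$$
Take $G=\{\theta':|\theta'|>t\}$, $\theta=t+t^2$ and $s=\theta/(1+\log2)$. By (12) and (13), the right side is at least
$$-\frac{\mathbf M}2\Big[s^2+\frac{(\theta-s)^2}{\log2}\Big]+o(t^2)=-\frac{\mathbf Mt^2}{2(1+\log2)}+o(t^2).$$
Since $\sigma_1^2=1/\mathbf M$, this proves (ii).

*d) Entropy-consistency of $\tilde\theta_n$.* We follow the decomposition used for Theorem 1 of [16], now under a regular law $Q$. The densities $g_{Q,\theta}(z)$ are bounded and Lipschitz in $(z,\theta)$. For large $n$, they are at least $1/(CB_n)$ on $|z|\le2A_n$. Also $6A_n\le B_n$, because $f$ integrates to 1, and $B_n\le n$ eventually by K1 and K3.

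The bias of $\hat f_n^\theta(z)$ is $O(h_n)$, and its Lipschitz constant in $(z,\theta)$ is $O(n^2)$. Bernstein's inequality on a grid of polynomial size gives
$$\sup_{\theta,\,|z|\le2A_n}|\hat f_n^\theta(z)-g_{Q,\theta}(z)|=O_p\Big(h_n+\sqrt{\frac{\log n}{nh_n}}\Big)=o_p(1/B_n).$$
Omitting one observation changes the estimate by $O(1/(nh_n))$. Hence, uniformly in $\theta$,
$$\tilde H_n(\theta)=-L_n[U_n(e_\theta)\log g_{Q,\theta}(e_\theta)]+o_p(1).$$
The function $\log g_{Q,\theta}(e_\theta)$ is continuous in $\theta$. By (9), it is dominated by the integrable function $|\log f(u)|+C\Lambda(u)$. Dominated convergence removes $U_n$, and the uniform law of large numbers gives $\sup_\theta|\tilde H_n-H_Q|\to0$ in probability. ■

**Proof of Theorem 3.**

*a) Proof of (7).* There is nothing to prove if $\inf_FJ=0$. Otherwise take $0<2\epsilon<\gamma<\inf_FJ$, and choose $A$ as in (18).

By Lemma 1 and (18), the open sets $\{\Gamma_\pi^A>\gamma-\epsilon\}$ cover the compact set $\mathcal Q_\gamma\times F$. Choose a finite subcover, indexed by $\pi_1,\dots,\pi_l$. Since $F$ is compact, this subcover also covers $U\times F$ for some weakly open $U\supset\mathcal Q_\gamma$. Consequently
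$$\{\hat\theta_n\in F\}\subset\{L_n\notin U\}\cup\{L_n\Lambda_A>\epsilon\}\cup\bigcup_{j\le l}\{\Gamma_{\pi_j}(L_n,\hat\theta_n)\ge\gamma-2\epsilon\}.$$
By Sanov's theorem, (18) and Lemma 5, this event has probability at most $e^{-n(\gamma-2\epsilon)+o(n)}$. Let $\epsilon\downarrow0$ and $\gamma\uparrow\inf_FJ$.

*b) Entropy-consistency of $\hat\theta_n$.* Let $Q$ be regular and put $\gamma_0={\rm KL}(Q\|P)$. Let $F$ be a compact set containing no minimizer of $H_Q$. For some $\epsilon>0$, we have $\Gamma(Q,\cdot)>\gamma_0+3\epsilon$ on $F$. By Lemma 1 and compactness, finitely many triples satisfy $\max_j\Gamma_{\pi_j}(Q,\cdot)>\gamma_0+3\epsilon$ on $F$.

By the uniform and ordinary laws of large numbers, with $Q^{\otimes n}$-probability tending to one,
$$\inf_{\theta\in F}\max_j\Gamma_{\pi_j}(L_n,\theta)\ge\gamma_0+2\epsilon\qquad\text{and}\qquad\frac{dQ^{\otimes n}}{dP^{\otimes n}}\le e^{n(\gamma_0+\epsilon)}.$$
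Lemma 5 then gives
$$Q^{\otimes n}\{\hat\theta_n\in F\}\le o(1)+e^{n(\gamma_0+\epsilon)}e^{-n(\gamma_0+2\epsilon)+o(n)}\to0 .$$

*c) Efficiency and the large deviation principle.* Together, (6) and (7) give $\underline{\rm eff}_c(\hat\theta)\ge1/2$. By step b), Theorem 2(i) applies to $\hat\theta_n$.

Under D(c), apply it to $G=\{s:c^\top s\in O\}$, with $O\subset\mathbb R$ open, and to each $\theta\in G$. This gives the large deviation lower bound for $c^\top\hat\theta_n$, and (7) gives the upper bound. It also gives $\overline{\rm eff}_c(\hat\theta)\le1/2$.

If D(c) holds for every $c\neq0$, then $[\theta]=\{\theta\}$, and the lower bound holds for every open subset of $\Theta$. ■

## References

[1] Alicki, R., Fannes, M., 2004. Continuity of quantum conditional information. Journal of Physics A 37, L55–L57.

[2] Bahadur, R. R., 1960. On the asymptotic efficiency of tests and estimates. Sankhyā 22, 229–252.

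[3] Bickel, P., 1982. On adaptive estimation. Annals of Statistics 10, 647–671.

[4] Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[5] Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer, New York.

[6] Eggermont, P., LaRiccia, V., 1995. Maximum smoothed likelihood density estimation for inverse problems. Annals of Statistics 23, 199–220.

[7] Ermakov, M., 2025. Bahadur asymptotic efficiency in the zone of moderate deviation probabilities. arXiv:2504.19331.

[8] Fu, J. C., 1982. Large sample point estimation: a large deviation theory approach. Annals of Statistics 10, 762–771.

[9] Gupta, S., Lee, J. C. H., Price, E., 2023. Finite-sample symmetric mean estimation with Fisher information rate. In: Proc. Conference on Learning Theory. arXiv:2306.16573.

[10] Kester, A., Kallenberg, W., 1986. Large deviations of estimators. Annals of Statistics 14, 648–664.

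[11] Shen, X., 2001. On Bahadur efficiency and maximum likelihood estimation in general parameter spaces. Statistica Sinica 11, 479–498.

[12] Shtarkov, Y., 1987. Universal sequential coding of single messages. Problems of Information Transmission 23, 175–186.

[13] Stone, C., 1975. Adaptive maximum likelihood estimators of a location parameter. Annals of Statistics 3, 267–284.

[14] Wang, Q., Gao, C., 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

[15] Winter, A., 2016. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. Communications in Mathematical Physics 347, 291–313.

[16] Wolsztynski, E., Thierry, E., Pronzato, L., 2004. Consistency of a minimum-entropy estimator of location. Research report I3S/RR-2004-38-FR, Laboratoire I3S, Sophia Antipolis.

[17] Wolsztynski, E., Thierry, E., Pronzato, L., 2005. Minimum-entropy estimation in semi-parametric models. Signal Processing 85, 937–949.

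[18] Yuan, A., De Gooijer, J., 2007. Semiparametric regression with kernel error model. Scandinavian Journal of Statistics 34, 841–869.
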